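# A short convergence proof for iteratively reweighted algorithms in non-smooth non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ochs, Dosovitskiy, Brox and Pock proved that their iteratively reweighted algorithms converge to a critical point, along a path of finite length, if the objective has the Kurdyka-Łojasiewicz property at one cluster point. Their proof combines non-smooth chain and sum rules with an abstract convergence theorem of Attouch, Bolte and Svaiter. We give a short, self-contained proof that uses neither. Instead of computing subgradients at the iterates, we minimize the objective plus a quadratic over a small ball. The minimizer yields both the criticality of the limit and a telescoping bound for each single step. The assumptions are those used in the original proof. One of them is used there without being stated, and an example shows that the theorem is false without it.

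***Keywords*** — *Iteratively reweighted algorithm, majorization-minimization, Kurdyka-Łojasiewicz inequality, non-smooth non-convex optimization, finite length*

# 1 Introduction

Many variational models in imaging apply a non-convex penalty to a convex quantity, such as the length of the image gradient. This leads to problems of the form

$$\min_{x\in X} F(x),\qquad F(x):=F_1(x)+F_2(G(x)), \tag{1}$$

where $F_1$ and the coordinates of $G$ are convex and possibly non-smooth. Iteratively reweighted algorithms replace $F_2$ by a convex majorizer, solve the resulting convex problem, and repeat. The main theorem of Ochs, Dosovitskiy, Brox and Pock [11, Theorem 2] states that the iterates have finite length and converge to a critical point, provided $F$ has the Kurdyka-Łojasiewicz (KL) property at a cluster point.

The proof in [11] is built around the *relative error condition*

$$\operatorname{dist}(0,\partial F(x^{k+1}))\le b\,\|x^{k+1}-x^k\|. \tag{2}$$

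To establish (2), the subdifferentials of the objective and of the surrogate are decomposed by a chain rule and a sum rule. This involves horizon subgradients and Clarke regularity. To exploit (2), the abstract theorem [2, Theorem 2.9] is invoked. Its proof has to resolve a recursion between consecutive step lengths, because (2) bounds a subgradient by the *previous* step.

This paper bypasses (2). Comparing function values shows that $F$ cannot drop much on a small ball around $x^{k+1}$. Hence some point of this ball has a small subgradient, namely the negative gradient of a quadratic. We apply the KL inequality at that point and obtain, for an explicit function $\Phi$,

$$\|x^{k+1}-x^k\|\le \Phi\big(F(x^k)-F(x^*)\big)-\Phi\big(F(x^{k+1})-F(x^*)\big).$$

Summation finishes the proof. Apart from definitions, we use only two elementary facts about convex functions, which are recalled in the Appendix.

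# 2 Related work

The proofs of this theorem that we know of all pass through (2). The abstract part can be streamlined by the uniformized KL property of Bolte, Sabach and Teboulle [4], which requires the KL property at all cluster points. It has been generalized by Ochs [10]. In both versions (2) must still be verified, and the recursion remains. The verification can be shortened by quoting the identity between $\operatorname{dist}(0,\partial F)$ and the limiting slope (see [6, Section 2.1]), but then the proof rests on two imported theorems.

Condition (2) has been avoided before, for methods that violate it. Bolte and Pauwels [3] and Pauwels [12] apply the KL inequality to the value function of the subproblem, under tameness assumptions that are not available here.

Closest to our approach are works that use a nearly stationary point *near* the iterate, and we borrow this idea from them. Drusvyatskiy, Ioffe and Lewis [6] find such a point by Ekeland's principle and deduce that cluster points are critical. Nabou and Necoara [9] use auxiliary proximal points to derive KL rates for the function values. Xu, Li and Pong [14] prove finite length in a broad inexact framework for weakly convex KL functions. Their tools include enlarged subdifferentials, a Brøndsted-Rockafellar theorem, a lifted potential and the uniformized KL property.

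Other ingredients also have precedents. Mairal [8] analyzes a surrogate through its approximation error. Producing a subgradient by quadratic penalization is classical in proximal analysis [5]. Telescoping length bounds go back to Łojasiewicz and appear for smooth descent methods in [1]. Keeping the iterates in the KL neighborhood by induction is standard [1, 2]. Rescaled desingularizing functions that dominate the square root are used by Josz, Lai and Li [7]. Our contribution is the direct argument of Section 5, which combines these ideas without subdifferential calculus, an auxiliary KL function or a recursion.

# 3 The model

We keep the setting of [11]. The spaces $X$ and $X_2$ are finite dimensional and Euclidean. In (1), the function $F_1\colon X\to\mathbb R\cup\{\infty\}$ is proper, lower semi-continuous (lsc) and convex. The map $G\colon X\to X_2$ has convex coordinates, and $F_2$ is real-valued and coordinate-wise non-decreasing on $G(X)$. The objective $F$ is proper, lsc and bounded from below.

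A point $x$ is *critical* if $0\in\partial F(x)$, where $\partial F$ is the limiting subdifferential (Definition 1).

# 4 The majorization minimization method

**Method 1** ([11, Method 1])**.**

- *Initialization: For each $x\in X$ fix a convex function $F_2^x\colon X_2\to\mathbb R$, non-decreasing on $G(X)$, with*
$$F_2^x\ge F_2\ \text{ on } G(X),\qquad F_2^x(G(x))=F_2(G(x)).$$
*Take $x^0$ with $F(x^0)<\infty$.*
- *Iterations ($k\ge0$):*
$$x^{k+1}=\arg\min_{x\in X}\ F_1(x)+F_2^{x^k}(G(x)). \tag{3}$$

The iteratively reweighted $\ell_1$, tight convex, Huber and least squares algorithms of [11] are instances of this method.

We describe the surrogate by its error. Put

$$h_k:=F_2^{x^k}-F_2,\qquad e_k:=h_k\circ G .$$

Then $e_k\ge0$ and $e_k(x^k)=0$, and (3) says that $x^{k+1}$ minimizes $F+e_k$.

# 5 Convergence analysis

Let $(x^k)_{k\in\mathbb N}$ be generated by Method 1.

## 5.1 Additional assumptions

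**(A1)** The function $F_2$ is defined on an open set containing $G(X)$, and $F_2$ and all $F_2^{x^k}$ are continuously differentiable on $G(X)$. The iterates lie in a compact set $B$. On $G(B)$, the gradient $\nabla F_2$ is locally Lipschitz, and the gradients $\nabla F_2^{x^k}$ are Lipschitz with a common constant.

**(A2)** The functions $F_1+F_2^{x^k}\circ G$ are strongly convex with a common parameter $\mu>0$.

**(A3)** For all $k$, we have $\nabla F_2^{x^k}(G(x^k))=\nabla F_2(G(x^k))$.

**Remark 1.** (A1) and (A2) are the assumptions of [11, Section 5.5]. The Lipschitz conditions are stated there "on $B$" and applied on $G(B)$. The set $B$ is introduced there as compact and later called bounded. The Lipschitz bounds used in that proof pass to the closure by continuity, so compactness loses nothing. We do not require $B$ to be convex or to have interior points. Coercivity of $F$, also assumed in [11], serves only to bound the iterates.

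Equality (A3) is not listed in [11], but it is used in the proof of [11, Proposition 5, item 2]. It is automatic when $G(x^k)$ is interior to $G(X)$, since $h_k$ then has a local minimum at $G(x^k)$. The four algorithms named above define their weights by this matching of derivatives. For general surrogates it cannot be omitted.

**Example 1.** Let $X=X_2=\mathbb R$, $F_1(x)=\frac12(x-1)^2$, $G(x)=|x|$ and $F_2=0$. Take $F_2^0(y)=y$, and $F_2^x=0$ for $x\neq0$. All assumptions except (A3) hold, and $F$ is a coercive KL function. For $x^0=0$, the subproblem (3) minimizes $\frac12+\frac12x^2+(|x|-x)$, so $x^k=0$ for all $k$. The limit is not critical, as $F'(0)=-1$.

## 5.2 Convergence of the whole sequence

The assumptions enter through two inequalities. By (A2) and Fact 2, for all $x\in X$,

$$F(x^{k+1})+e_k(x^{k+1})+\frac\mu2\|x-x^{k+1}\|^2\ \le\ F(x)+e_k(x). \tag{4}$$

Next, let $\ell$ be a Lipschitz constant of $G$ on an open ball containing $B$ (Fact 1). Since $G(B)$ is compact, (A1) gives a common Lipschitz constant $L$ of the gradients $\nabla h_k$ on $G(B)$. By (A3), $\nabla h_k(G(x^k))=0$, and so

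$$\|\nabla h_k(G(x))\|\le L\ell\,\|x-x^k\|\qquad\text{for all }x\in B. \tag{5}$$

We evaluate (4) at $x^k$, at a cluster point, and near $x^{k+1}$.

**Proposition 1.** *Assume (A1)–(A3) and let $x^*=\lim_{j}x^{k_j}$ be a cluster point. Then $(F(x^k))$ is non-increasing. With $\sigma_k:=\sqrt{F(x^k)-F(x^{k+1})}$, there is a constant $C\ge1$ such that:*

1. *$\|x^{k+1}-x^k\|\le C\sigma_k$ for all $k$.*
2. *$F(x^k)\to F(x^*)$.*
3. *If $\sigma_k=0$, then $x^{k+1}$ is critical. If $\sigma_k>0$, there is a radius $s_k\in(0,\sigma_k]$ such that*
$$F(x)>F(x^{k+1})-C\sigma_ks_k\qquad\text{whenever }\|x-x^{k+1}\|\le s_k. \tag{6}$$

*Proof.* Set $C:=1+(1+L\ell^2)\sqrt{2/\mu}$.

1. For $x=x^k$, inequality (4) gives $\frac\mu2\|x^{k+1}-x^k\|^2\le F(x^k)-F(x^{k+1})$. So the values do not increase, and $\|x^{k+1}-x^k\|\le\sqrt{2/\mu}\,\sigma_k$.

2. Lower semi-continuity, monotonicity and (4) with $x=x^*$ give
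$$F(x^*)\le F(x^{k+1})\le F(x^*)+e_k(x^*).$$
Write $y^k=G(x^k)$ and $y^*=G(x^*)$. By convexity of $F_2^{x^k}$,
$$e_k(x^*)\le F_2(y^k)-F_2(y^*)+\big\langle\nabla F_2^{x^k}(y^*),\,y^*-y^k\big\rangle .$$
The gradients $\nabla F_2^{x^k}(y^*)=\nabla F_2(y^*)+\nabla h_k(y^*)$ are bounded by (5). Hence $e_{k_j}(x^*)\to0$, and the monotone sequence $(F(x^k))$ has the limit $F(x^*)$.

3. Fix $k$. By (5) and the estimate in item 1, $\ell\,\|\nabla h_k(G(x^{k+1}))\|\le(C-1)\sigma_k$. Now use (4), the differentiability of $h_k$ at $G(x^{k+1})$ and the Lipschitz continuity of $G$. As $x\to x^{k+1}$,
$$F(x^{k+1})-F(x)\le e_k(x)-e_k(x^{k+1})\le\big((C-1)\sigma_k+o(1)\big)\|x-x^{k+1}\|.$$
If $\sigma_k=0$, this says that $0\in\widehat\partial F(x^{k+1})$. Otherwise, choose $s_k\in(0,\sigma_k]$ so small that the $o(1)$ term is at most $\sigma_k/2$ on the ball of radius $s_k$. □

**Theorem 1** ([11, Theorem 2])**.** *Let $(x^k)_{k\in\mathbb N}$ be generated by Method 1 and assume (A1)–(A3). Suppose that $F$ has the KL property at a cluster point $x^*=\lim_j x^{k_j}$. Then $x^*$ is a critical point of $F$, the whole sequence converges to $x^*$, and*

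$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty .$$

*Proof.* If some $\sigma_k$ vanishes, then $x^{k+1}=x^k$ is critical. The subproblem (3) then repeats forever, and we are done. So let all $\sigma_k$ be positive. Subtracting a constant, assume $F(x^*)=0$. Then $r_k:=F(x^k)$ decreases strictly to $0$, and $\sigma_k^2=r_k-r_{k+1}$.

*A nearby point.* Let $p^k$ minimize the lsc function

$$x\mapsto F(x)+\frac{C\sigma_k}{s_k}\,\|x-x^{k+1}\|^2$$

over the closed ball with center $x^{k+1}$ and radius $s_k$. By (6), this function is larger on the boundary than at the center. So $p^k$ is an interior point. Expanding the square shows, for $x$ near $p^k$, that

$$F(x)\ge F(p^k)+\langle v^k,x-p^k\rangle-\frac{C\sigma_k}{s_k}\|x-p^k\|^2,\qquad v^k:=\frac{2C\sigma_k}{s_k}(x^{k+1}-p^k).$$

Thus $v^k\in\widehat\partial F(p^k)$. Comparison with the center gives $F(p^k)\le r_{k+1}$, and (6) gives $F(p^k)>r_{k+1}-C\sigma_k^2$. Using $s_k\le\sigma_k$, item 1 and $C\ge1$, we obtain

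$$\|p^k-x^k\|\le2C\sigma_k,\qquad\|v^k\|\le2C\sigma_k,\qquad r_k-2C^2\sigma_k^2\le F(p^k)\le r_k. \tag{7}$$

In particular $p^{k_j}\to x^*$, $F(p^{k_j})\to F(x^*)$ and $v^{k_j}\to0$. By definition, $0\in\partial F(x^*)$.

*The length of one step.* Take $\eta$, $\rho$ and $\varphi$ from the KL property (Definition 2), and define the concave function

$$\Phi(t):=4C^2\big(\sqrt t+\varphi(t/2)\big),\qquad 0\le t<\eta.$$

Consider an index $k$ with

$$r_k<\eta\qquad\text{and}\qquad\|x^k-x^*\|+\Phi(r_k)<\rho. \tag{8}$$

Since $\|p^k-x^k\|\le2C\sqrt{r_k}\le\Phi(r_k)$, we have $\|p^k-x^*\|<\rho$. We claim that

$$2C\sigma_k\Big(\frac1{\sqrt{r_k}}+\varphi'(r_k/2)\Big)\ge1. \tag{9}$$

If $2C\sigma_k\ge\sqrt{r_k}$, the first summand suffices. Otherwise (7) gives $r_k/2<F(p^k)<\eta$. The KL inequality at $p^k$ and the monotonicity of $\varphi'$ then yield

$$1\le\varphi'(F(p^k))\,\|v^k\|\le 2C\sigma_k\,\varphi'(r_k/2),$$

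so the second summand suffices.

Inequality (9) reads $\sigma_k\Phi'(r_k)\ge C$. By item 1 and the concavity of $\Phi$,

$$\|x^{k+1}-x^k\|\le C\sigma_k\le\Phi'(r_k)\,(r_k-r_{k+1})\le\Phi(r_k)-\Phi(r_{k+1}). \tag{10}$$

*Summation.* By (10) and the triangle inequality, (8) passes from $k$ to $k+1$. It holds for some index $N=k_j$, because $x^{k_j}\to x^*$ and $\Phi(r_{k_j})\to0$. Hence (10) holds for all $k\ge N$, and

$$\sum_{k\ge N}\|x^{k+1}-x^k\|\le\Phi(r_N)<\infty.$$

The sequence is therefore Cauchy, and its limit is the cluster point $x^*$. □

## 5.3 Comparison with the original proof

The table lists what each part of the argument requires.

| Task | Proof in [11], including [2] | Proof above |
|---|---|---|
| Sufficient decrease | Strong convexity and the sum rule | (4) at $x^k$ |
| Convergence of the values | Splitting of subgradients and their local boundedness | (4) at $x^*$ |
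| A small subgradient | Chain and sum rules, horizon subgradients, Clarke regularity | One minimization over a ball |
| Criticality | (2) and closedness of $\partial F$ | Definition of $\partial F$ |
| Finite length | A recursion between consecutive steps, resolved by the arithmetic-geometric mean inequality | The telescoping bound (10) |

**Remark 2.** The proof does not use the monotonicity of $F_2$ or of the surrogates, nor the convexity of $F_1$ beyond (A2). Convexity of $G$ enters only through Lipschitz continuity on bounded sets.

**Remark 3.** The proof of Theorem 1 does not rely on (2) even implicitly, as it also works where (2) fails. Let $F$ be any proper lsc function. Let $x^{k+1}$ minimize a $\mu$-strongly convex function $F+e_k$, where $e_k$ is determined by $x^k$ and $0\le e_k\le L\|\cdot-x^k\|^2$. Then (4) gives Proposition 1 directly, with $s_k=\sigma_k$ and any

$$C>\max\big\{1,\ \sqrt{2/\mu},\ L(1+\sqrt{2/\mu})^2\big\}.$$

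The proof of Theorem 1 then applies unchanged. This covers the prox-linear method for $F(x)=|x+x^2/2|$, whose iterates can satisfy $x^k\to0$ and $|F'(x^k)|\to1$ [6, Section 1]. For earlier convergence results on such methods, see [12, 14].

# 6 Conclusion

The convergence theorem for iteratively reweighted algorithms follows from the optimality inequality (4) and one quadratic penalization per iteration. As in the original statement, the KL property is needed only for the objective, at a single cluster point, and with an arbitrary concave desingularizing function.

# 7 Appendix

## 7.1 Mathematical preliminaries

Let $f\colon X\to\mathbb R\cup\{\infty\}$ be proper and let $f(\bar x)<\infty$.

**Definition 1** (regular and limiting subgradients)**.** *We write $v\in\widehat\partial f(\bar x)$ if*

$$f(x)\ge f(\bar x)+\langle v,x-\bar x\rangle+o(\|x-\bar x\|)\qquad\text{as }x\to\bar x.$$

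*We write $v\in\partial f(\bar x)$ if there are $p^j\to\bar x$ and $v^j\in\widehat\partial f(p^j)$ with $f(p^j)\to f(\bar x)$ and $v^j\to v$. In particular, $\widehat\partial f(\bar x)\subset\partial f(\bar x)$.*

**Definition 2** (Kurdyka-Łojasiewicz property)**.** *The function $f$ has the KL property at $\bar x$ if there are $\eta\in(0,\infty]$, $\rho>0$ and a continuous concave function $\varphi\colon[0,\eta)\to[0,\infty)$ with the following properties: $\varphi(0)=0$, $\varphi$ is $C^1$ on $(0,\eta)$ with $\varphi'>0$, and*

$$\varphi'\big(f(x)-f(\bar x)\big)\,\|v\|\ge1$$

*whenever $\|x-\bar x\|<\rho$, $0<f(x)-f(\bar x)<\eta$ and $v\in\partial f(x)$.*

**Fact 1** ([13, Theorem 10.4])**.** *A convex function $X\to\mathbb R$ is Lipschitz continuous on every bounded set.*

**Fact 2.** *Let $f$ be strongly convex with parameter $\mu$, that is, let $f-\frac\mu2\|\cdot\|^2$ be convex. If $z$ minimizes $f$, then $f(x)\ge f(z)+\frac\mu2\|x-z\|^2$ for all $x$.*

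*Proof.* For $0<t<1$,

$$f(z)\le f(z+t(x-z))\le(1-t)f(z)+tf(x)-\frac\mu2t(1-t)\|x-z\|^2.$$

Subtract $f(z)$, divide by $t$ and let $t\to0$. □
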